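# The number and location of points in Candidate's formula for well-conditioned log-concave posteriors

Claude

*Autonomous unpublished manuscript*

Candidate's formula estimates a marginal likelihood from a posterior sample and a few evaluations of likelihood times prior. We study how many evaluations are needed in high dimension, and where they should be made. The posterior is strongly log-concave on $R^p$ with a fixed condition number, and the $m$ draws are independent and exact. The $M\le p$ points may be placed anywhere after the draws are seen, but before any value is seen. Other computation is not counted. Put $k=\log m/\log p$ and assume $\log p\le k\le p^{2/3}$. The minimax error of the log marginal likelihood has order $\sqrt p/k+p/k^2$ for one point, and order $\sqrt p/(k\sqrt M)+p/\{k^2(k+\sqrt M)\}$ when $2\le M\le k^4/\log^6k$. For a fixed accuracy, the required $k$ therefore falls like $\sqrt{p/M}$ until $M=p^{1/3}$, stays at order $p^{1/3}$ until $M=p^{2/3}$, and then falls like $\sqrt p/M^{1/4}$ up to $M=p/\log^3p$. Choosing the points sequentially does not improve these orders when $M\le\sqrt p$.

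Keywords: Candidate's formula, curse of dimensionality, log-concave posterior, marginal likelihood, minimax rate, optimal design

## 1. Introduction

Let $y$ be data with likelihood $f(y\mid\theta)$, where $\theta\in R^p$, and let $q(\theta)$ be the likelihood multiplied by the prior density. Bayes factors and posterior model probabilities depend on the marginal likelihood

$$C=\int_{R^p}q(\theta)\,d\theta. \tag{1}$$

If $\pi$ denotes the posterior density, then Candidate's formula (Besag 1989, Chib 1995) reads

$$C=q(\theta)/\pi(\theta)\quad\text{for every }\theta. \tag{2}$$

The formula separates two resources. Posterior draws supply an estimate of the denominator, and evaluations of $q$ supply the numerator.

Hsiao, Huang and Chang (2004) considered the case where draws are cheap and evaluations are expensive. With a kernel estimate based on $m$ draws, they obtained a mean square relative error of order $m^{-4/(p+4)}$ for fixed $p$, and they found the best single point for that estimate. For large $p$ they proposed averaging over $M$ points, and they left open how to choose the number and location of these points. Their rate gives no guidance in high dimension, since $m^{-4/(p+4)}$ tends to one unless $m$ is exponential in $p$.

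Other work treats different resources. Importance sampling and bridge sampling (Meng and Wong 1996) evaluate $q$ at every draw. Their sample sizes for a given proposal are studied by Chatterjee and Diaconis (2018), Block and Shetty (2026) and Micaletto (2026). Without posterior draws, Ge, Lee and Lu (2020) showed that $p^{1-o(1)}$ queries are necessary for well-conditioned log-concave targets. With draws alone, Eldan (2011) showed that polynomially many points do not determine the volume of a convex body.

The closest result is due to Baliga (2026), and concerns density estimation. For a class that includes well-conditioned log-concave laws, he showed that $p^{O(k)}$ draws give squared score error $O(p/k)$, Kullback–Leibler error $O(p/k^2)$ and squared Wasserstein error $O(p/k^3)$. He also proved lower bounds for estimators that see only draws. Our upper bound for one point follows from a Kullback–Leibler bound of this kind. His results do not say what further evaluations can achieve. A procedure may probe $q$ near the draws, between them, or in tight clusters that reveal derivatives, and a lower bound must cover all such choices.

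In this article we determine the joint effect of the two resources. With $k=\log m/\log p$, under the conditions of Section 2 and for $2\le M\le k^4/\log^6k$ points chosen simultaneously, the minimax error of $\log C$ has order

$$\frac{\sqrt p}{k\sqrt M}+\frac{p}{k^2(k+\sqrt M)}. \tag{3}$$

For one point, the second term is larger by a factor of order $k$. Section 2 gives the estimates and the theorems. Section 3 compares the resulting budgets, and Section 4 describes what remains open. The proofs are in the Appendix.

## 2. Candidate's method with few evaluations

### 2.1. *The approach*

Fix a known $\kappa>1$. We assume throughout that $p$ exceeds a constant depending on $\kappa$, and that the following two conditions hold.

C1. $q=C\pi$, where $C>0$ is unknown and $\pi=e^{-V}$ is an unknown probability density for which $V-|\theta|^2/2$ and $\kappa|\theta|^2/2-V$ are convex.

C2. We are given $m$ independent draws from $\pi$ and may evaluate $q$ exactly at no more than $M$ points, where $1\le M\le p$ and $k=\log m/\log p$ satisfies $\log p\le k\le p^{2/3}$.

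Condition C1 says that, after a known standardization, the Hessian of $V$ lies between $I$ and $\kappa I$. Let $\mathcal F$ be the class of such densities. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\kappa$. We write

$$D=p/k^2 .$$

A design is *simultaneous* if its points are arbitrary functions of the draws and of auxiliary random numbers. It is *sequential* if each point may also depend on the earlier values of $q$. Let $R(m,M)$ be the infimum of those $\varepsilon$ for which some simultaneous design and some estimate $\hat C$ satisfy

$$P(|\log\hat C-\log C|\le\varepsilon)\ge0.9$$

for all $q$ in C1. Define $R_{\rm seq}(m,M)\le R(m,M)$ in the same way for sequential designs.

We use three estimates, all based on one fitted density. From half of the draws, form the normal kernel estimate $\tilde\pi$ with the very large bandwidth matrix $pI$. Choose $\hat\pi\in\mathcal F$ to minimize the $L^1$ distance between $\hat\pi*N(0,pI)$ and $\tilde\pi$, to within $m^{-1/2}$. To be definite, take the first such member of a fixed countable $L^1$-dense subset of $\mathcal F$. The other draws are held out. The logarithm of Candidate's estimate at $\theta$ is

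$$L(\theta)=\log q(\theta)-\log\hat\pi(\theta). \tag{4}$$

Let $\theta_i$ be held-out draws, let $\theta_i'$ be independent draws from $\hat\pi$, and put $l=\lfloor M/2\rfloor$. The first two estimates are

$$\log\hat C_1=L(\theta_1),\qquad \log\hat C_2=\frac1{2l}\sum_{i=1}^l\{L(\theta_i)+L(\theta_i')\}. \tag{5}$$

The form of $\hat C_2$ is classical. It is the trapezoidal rule for path sampling (Gelman and Meng 1998), and is related to the two-sided estimates of Hummer (2001) and Grosse, Ghahramani and Adams (2015). What we add is its error bound and its optimality.

The third estimate uses the diffusion of Föllmer (1985). Let $\gamma$ be the standard normal density and let $P_s$ denote convolution with $N(0,sI)$. Consider

$$dY_t=\hat b_t(Y_t)\,dt+dB_t,\qquad \hat b_t=\nabla\log P_{1-t}(\hat\pi/\gamma). \tag{6}$$

To *redraw at level $t$*, take a new held-out draw $\theta$, form $x\sim N(t\theta,t(1-t)I)$, and run (6) from $x$ at time $t$ until time 1. This gives an endpoint and its Jacobian matrix with respect to $x$, and uses no value of $q$. Put $t_0=1-16\log k/k$ and $\delta=p^{-5}$. One replicate has three steps.

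1. Redraw at level $t_0$, with endpoint $Y^{(0)}$.
2. Draw $z$ from the density $5z^{-6}$ on $[1,\infty)$, and put $t=1-(z-1)/k$ and $n=\lceil2z^4\rceil$. If $t<t_0$, set $\hat A=0$ and stop.
3. Redraw $n$ times at level $t$, from one common $x$ and with independent Brownian motions. Call the endpoints $Y^{(i)}$ and the Jacobians $G_i$. With one independent $\xi\sim N(0,I)$, set

$$e_i=\frac{L(Y^{(i)}+\delta G_i\xi)-L(Y^{(i)})}{\delta},\qquad \hat A=\frac{z^6}{5k}\cdot\frac1{n(n-1)}\sum_{i\ne i'}e_ie_{i'}. \tag{7}$$

Let $\log\hat C_3$ be the average of $L(Y^{(0)})+\hat A/2$ over $\lfloor M/2300\rfloor$ independent replicates. All points are generated before $q$ is evaluated. If there are more than $M$ of them, we evaluate nothing and return $\hat C_3=1$. Thus all three designs are simultaneous.

### 2.2. *Theoretical results*

The first theorem gives the accuracy of these estimates.

**Theorem 1.** *Assume C1 and C2. Each of the following bounds holds with probability at least 0.9.*

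(a) $|\log(\hat C_1/C)|\lesssim\sqrt D+D$.

(b) *If $M\ge2$, then* $|\log(\hat C_2/C)|\lesssim\sqrt{D/M}+D/k$.

(c) *If $M\ge k^2$, then* $|\log(\hat C_3/C)|\lesssim(\sqrt D+D)/\sqrt M+D\log^3k/k^2$.

The next theorem limits what any other choice of points can do. It applies to all estimates, whether or not they use (2).

**Theorem 2.** *Assume C1 and C2. Then $R(m,1)\gtrsim\sqrt D+D$, and*

$$R(m,M)\gtrsim\sqrt{\frac DM}+\frac D{k+\sqrt M}, \tag{8}$$

$$R_{\rm seq}(m,M)\gtrsim\sqrt{\frac DM}+\frac D{k+\sqrt M+M/\sqrt D}. \tag{9}$$

The proof compares two random posteriors. In the first, the log density is perturbed by a linear function of several Gaussian random fields. The second has a small additional quadratic term. The coefficients are chosen so that, given the draws, $\log q$ has almost the same expected value under both at every point of $R^p$. The two marginal likelihoods nevertheless differ. The difference can be detected only from the fluctuations of $\log q$, and this takes many evaluations.

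Combining the two theorems gives the trade-off.

**Theorem 3.** (a) *Under C1 and C2, $R(m,1)\asymp\sqrt D+D$. If $2\le M\le k^4/\log^6k$, then $R(m,M)$ has the order* (3). *If in addition $M\le\max(\sqrt p,D)$, then so does $R_{\rm seq}(m,M)$.*

(b) *Assume C1 and independent draws. Fix $\varepsilon>0$, let $1\le M\le p/\log^3p$, and let $m^*$ be the least $m$ with $R(m,M)\le\varepsilon$. For large $p$, with constants depending on $\kappa$ and $\varepsilon$,*

$$\frac{\log m^*}{\log p}\asymp\begin{cases}\sqrt{p/M},&1\le M\le p^{1/3},\\ p^{1/3},&p^{1/3}\le M\le p^{2/3},\\ \sqrt p/M^{1/4},&p^{2/3}\le M\le p/\log^3p.\end{cases} \tag{10}$$

*For $M\le\sqrt p$, the same holds for sequential designs.*

### 2.3. *Guidelines for choosing the points*

The following consequences concern worst-case orders under C1 and C2.

1. *One point.* A random held-out draw is optimal. No point selected from the sample, including an estimated mode, has a smaller order of error.
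2. *The second point.* It should be drawn from the fitted density. The two values of $L$ have biases of opposite sign and almost equal size. For $k\le p^{1/4}$, the second point divides the minimax error by a factor of order $k$.
3. *Further points.* Up to $M=k^2$, it is optimal to divide the points equally between the posterior and the fit, and to average on the log scale. For $k\le p^{1/4}$, these $k^2$ points do no better than two, even if they are chosen sequentially.
4. *Larger budgets.* Beyond $M=k^2$, the term $D/k$ can be reduced by the close pairs of points in (7), which measure the local variation of $L$.

## 3. A comparison of budgets

Table 1 fixes the sample size at $k=p^a$ and lists the number of evaluations needed for a fixed accuracy. The entries follow from Theorems 1 and 2, and are not simulation results.

**Table 1.** *Order of the number of evaluations needed for a fixed accuracy, as $p\to\infty$*

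| Range of $a$ | Simultaneous designs | Attained by | Sequential designs |
|---|---|---|---|
| $1/2<a\le2/3$ | $1$ | $\hat C_1$ | $1$ |
| $1/3<a<1/2$ | $p^{1-2a}$ | $\hat C_2$ | $p^{1-2a}$ |
| $1/4<a<1/3$ | $p^{2-4a}$ | $\hat C_3$ | between $p^{3/2-3a}$ and $p^{2-4a}$ |

The exponent is discontinuous at $a=1/3$. As $a$ decreases through this value, it jumps from $1/3$ to $2/3$ for simultaneous designs, and from $1/3$ to at least $1/2$ for sequential designs. For $a<1/4$, no simultaneous design with at most $p$ points attains a fixed accuracy.

## 4. Concluding remarks

For well-conditioned log-concave posteriors, these results support the proposal of Hsiao, Huang and Chang (2004) to average over points. With a suitable fit and suitable locations, $M$ points divide the *logarithm* of the required sample size by $\sqrt M$. The gain stops at $M=p^{1/3}$, and for simultaneous designs it resumes only at $M=p^{2/3}$.

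The theorems measure information and do not provide a fast algorithm. The fit is a search over $\mathcal F$, the constants are not optimized, and the sample sizes are superpolynomial. Theorem 2 shows that the last feature is unavoidable at a fixed accuracy in the range of (10). Dependent Markov chain output is not covered.

Two ranges remain open within C2. For $M>k^4/\log^6k$, the last term in Theorem 1(c) can exceed the lower bound. For sequential designs with $M>\max(\sqrt p,D)$, the bound (9) can be smaller than (8), and we do not know which is closer to the truth.

## Appendix of proofs

Put $\lambda=\kappa-1$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable or vector.

For $\pi\in\mathcal F$, write $\pi_s=P_s\pi=e^{-V_s}$. We have $\nabla^2V_s=s^{-1}I-s^{-2}\mathrm{cov}(\theta\mid\theta+\sqrt sZ)$, with $\theta\sim\pi$ and $Z\sim\gamma$ independent. The Brascamp–Lieb and Cramér–Rao inequalities therefore give

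$$0\preceq\nabla^2V_s-(1+s)^{-1}I\preceq\lambda(1+s)^{-2}I. \tag{11}$$

Define $b_t$ as in (6) with $\pi$ in place of $\hat\pi$, and let $dX_t=b_t(X_t)dt+dB_t$ with $X_0=0$. We use the following standard facts (Föllmer 1985, Lehec 2013). With $s=1/t-1$,

$$X_t/t\sim\pi_s,\qquad b_t(x)=\{x-\nabla V_s(x/t)\}/t=E\{b_1(X_1)\mid X_t=x\}.$$

By (11), $-\lambda I\preceq\nabla b_t\preceq0$, and the law of $X_t$ has Poincaré constant at most one. The same facts hold for $\hat\pi$. In particular, $v_t=b_t-\hat b_t$ is $\lambda$-Lipschitz.

The proof of Theorem 1 needs the following lemma. Baliga (2026) proved decay of this kind for a fit by moments. We give a proof for the kernel fit, combining the heat-flow identities of Klartag and Putterman (2023) with the log-convexity method of Agmon and Nirenberg (1967).

**Lemma 1.** *With probability at least 0.99, the fit satisfies*

$$\|v_t(X_t)\|_2^2\le8\lambda^2(p/k)\,t^{k/8}+p^{-4},\qquad0<t\le1. \tag{12}$$

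**Proof:** Put $u=\nabla(\hat V_s-V_s)$ and $J(s)=\int|u|^2d\pi_s$. The left side of (12) equals $F(s)=(1+s)^2J(s)$ at $s=1/t-1$.

*Step 1: the value at $s=p$.* Let $\theta,\theta'$ be independent draws from $\pi$. As in Goldfeld *et al.* (2020), Jensen's inequality gives

$$E\int\frac{(\tilde\pi-\pi_p)^2}{\pi_p}\le\frac{E\exp(|\theta-\theta'|^2/p)}{\lfloor m/2\rfloor}\le\frac{(1-4/p)^{-p/2}}{\lfloor m/2\rfloor}.$$

The last step holds because $\pi$ is the image of $\gamma$ under a 1-Lipschitz map (Caffarelli 2000). By Markov's inequality and the choice of $\hat\pi$, we have $\int|\pi_p-\hat\pi_p|\lesssim m^{-1/2}$ with probability at least 0.99.

Both $\pi_p$ and $\hat\pi_p$ have fourth central moments $O(p^4)$. On the above event their means are within $O(p)$ of each other, by Chebyshev's inequality. The gradients $\nabla V_p$ and $\nabla\hat V_p$ are $1/p$-Lipschitz and have mean zero under their own laws. Hence they have bounded fourth moments under both laws. Also $|\mathrm{div}\,u|\le1$. Thus $\Psi=\nabla\hat V_p\cdot u-\mathrm{div}\,u$ has bounded second moments under both laws. Integration by parts and the Cauchy–Schwarz inequality give

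$$J(p)=\int\Psi\,(\pi_p-\hat\pi_p)\lesssim m^{-1/4}=p^{-k/4}.$$

*Step 2: an almost monotone quotient.* We may assume $\hat\pi\ne\pi$, so that $J(s)>0$ for all $s>0$. In this step, norms and inner products are those of $L^2(\pi_s)$. Put $\mathcal L=\Delta-\nabla V_s\cdot\nabla$, $H=\nabla^2\hat V_s$ and $\mathcal E=\|\nabla u\|^2$. The heat equation gives

$$\partial_su=\tfrac12\Delta u-(\nabla V_s\cdot\nabla)u-Hu.$$

Integration by parts, Bochner's formula and (11) then give

$$J'=-\mathcal E-2\langle u,Hu\rangle,\qquad \mathcal E'\le-\|\mathcal Lu\|^2-\frac{\mathcal E}{1+s}+2\langle\mathcal Lu,Hu\rangle.$$

These operations are valid because all derivatives of $V_s$ and $\hat V_s$ grow at most polynomially, locally uniformly in $s>0$ (Klartag and Putterman 2023, Lemma 2.2).

Let $N=\mathcal E/J$ and $w=\mathcal Lu+Nu$. Then $\langle w,u\rangle=0$ and $\|w\|^2=\|\mathcal Lu\|^2-N\mathcal E$, so

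$$JN'\le-\|w\|^2+2\Big\langle w,\Big(H-\frac I{1+s}\Big)u\Big\rangle-\frac{\mathcal E}{1+s}\le\frac{\lambda^2J}{(1+s)^4}-\frac{\mathcal E}{1+s}.$$

Thus $N^*=(1+s)N$ increases by at most $\lambda^2$ on any interval. From (11) we also have

$$-N-2\lambda(1+s)^{-2}\le(\log F)'\le-N,\qquad F=(1+s)^3\mathcal E/N^*\le\lambda^2p/N^*.$$

*Step 3: conclusion.* Put $r=k/8$ and fix $s\le p$. If $N^*>r$ throughout $(0,s]$, the last display gives $F(s)\le(\lambda^2p/r)(1+s)^{-r}$. Otherwise $N^*\le r+\lambda^2$ on $[s,p]$, and

$$F(s)\le e^{2\lambda}(1+p)^{r+\lambda^2+2}J(p)\le p^{-4},$$

since $k\ge\log p$ and $p$ is large. For $s>p$ we have $F(s)\le F(p)\le p^{-4}$. The case $t=1$ follows from Fatou's lemma. □

**Proof for Theorem 1:** Condition on a fit satisfying (12), and abbreviate $v_t(X_t)$ to $v_t$. Let $W=\log(\pi/\hat\pi)$. Then $L=\log C+W$ and $\nabla W=b_1-\hat b_1$. Itô's formula, applied to $\log\{P_{1-t}(\pi/\gamma)/P_{1-t}(\hat\pi/\gamma)\}$, gives

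$$W(X_1)=\int_0^1v_t\cdot dB_t+\frac12\int_0^1|v_t|^2dt. \tag{13}$$

By (12),

$$K:=EW(X_1)=\frac12\int_0^1\|v_t\|_2^2dt\lesssim D,\qquad\Lambda:=\int_0^1\|v_t\|_2dt\lesssim\sqrt{D/k}.$$

The Poincaré inequality gives $\mathrm{var}(|v_t|^2)\le4\lambda^2\|v_t\|_2^2$. Hence

$$\mathrm{sd}\{W(X_1)\}\le\sqrt{2K}+\lambda\Lambda\le\kappa\sqrt{2K},\qquad\|v_t\|_4^2\le\|v_t\|_2^2+2\lambda^2\lesssim p/k. \tag{14}$$

Part (a) follows from Chebyshev's inequality.

*Part* (b). Let $Y^t$ solve (6) on $[t,1]$, starting from $X_t$ and driven by the same Brownian motion as $X$. Since $\nabla\hat b\preceq0$,

$$|X_s-Y_s^t|\le\int_t^s|v_r|\,dr,\qquad t\le s\le1. \tag{15}$$

We have $Y_1^0\sim\hat\pi$. Exchanging $\pi$ and $\hat\pi$ in (13) and (14) gives

$$\hat K:=-EW(Y_1^0)=\frac12\int_0^1\|v_t(Y_t^0)\|_2^2dt,\qquad\mathrm{sd}\{W(Y_1^0)\}\le\kappa(2\hat K)^{1/2}.$$

By (15), $\|v_t(Y_t^0)-v_t(X_t)\|_2\le\lambda\Lambda$. Therefore

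$$2|K-\hat K|\le(2\lambda+\lambda^2)\Lambda^2\lesssim D/k.$$

The bias of $\log\hat C_2$ is $(K-\hat K)/2$ and its variance is $O(D/M)$. This proves (b).

*Part* (c). Let $U_t(x)$ be the mean of $W$ at the endpoint of (6), started from $x$ at time $t$. Put $\tilde v_t=\nabla U_t(X_t)$. The Jacobian $G$ of the flow solves $\dot G=(\nabla\hat b)G$, so $\|G\|\le1$ and $\|G-I\|\le\lambda(1-t)$. We have

$$\tilde v_t=E\{G^T\nabla W(Y_1^t)\mid X_t\},\qquad v_t=E\{\nabla W(Y_1^t)+b_1(X_1)-b_1(Y_1^t)\mid X_t\}.$$

By (14) and (15), $\|X_1-Y_1^t\|_4\lesssim(1-t)\sqrt{p/k}$. It follows that

$$\|\nabla W(Y_1^t)\|_4\lesssim\sqrt{p/k},\qquad\|v_t-\tilde v_t\|_4\lesssim(1-t)\sqrt{p/k}. \tag{16}$$

The function $U$ solves the backward equation of (6), and the drift of $X$ exceeds $\hat b$ by $v$. Itô's formula thus gives $K=EU_{t_0}(X_{t_0})+\int_{t_0}^1E(\tilde v_t\cdot v_t)dt$. Put $A=\int_{t_0}^1\|\tilde v_t\|_2^2dt$. Completing the square yields

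$$EW(Y_1^{t_0})+\frac A2=\frac12\int_0^{t_0}\|v_t\|_2^2dt+\frac12\int_{t_0}^1\|v_t-\tilde v_t\|_2^2dt\lesssim\frac{D\log^3k}{k^2}, \tag{17}$$

where we used (12), (16) and $t_0^{k/8}\le k^{-2}$.

The point $Y^{(0)}$ has the law of $Y_1^{t_0}$. By (14) and (15), $\|X_1-Y_1^{t_0}\|_4\lesssim\Lambda+1-t_0\lesssim\sqrt{D/k}$. Taylor's formula gives $\|W(Y_1^{t_0})-W(X_1)\|_2\lesssim\sqrt{D/k}\sqrt{p/k}=D$. Hence $\|W(Y^{(0)})\|_2\lesssim\sqrt D+D$.

Let $\hat A^0$ be (7) with $e_i$ replaced by $e_i^0=\xi\cdot G_i^T\nabla W(Y^{(i)})$. Since $|e_i-e_i^0|\le\lambda\delta|\xi|^2$ and $z\lesssim\log k$ in step 3, we have $\|\hat A-\hat A^0\|_2\lesssim p^{-3}$, which is negligible.

Given $(z,x,\xi)$, the $e_i^0$ are independent and identically distributed, with mean $a=\xi\cdot\nabla U_t(x)$. Since $x$ has the law of $X_t$, this gives $E\hat A^0=A$. Let $a_2$ be their conditional second moment. The average of $e_i^0e_{i'}^0$ over $i\ne i'$ has conditional second moment at most $(a^2+2a_2/n)^2$. By (16), $E(a_2^2\mid z)\lesssim(p/k)^2$. Also $E(a^4\mid z)=3\|\tilde v_t\|_4^4$, and (12), (14) and (16) give

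$$\|\tilde v_t\|_4^2\lesssim\frac pk\Big(e^{-z/8}+\frac{z^2}{k^2}\Big)+1\lesssim\frac p{kz^4}\qquad(t\ge t_0).$$

Consequently,

$$E(\hat A^0)^2\lesssim\int_1^\infty z^{-6}\,\frac{z^{12}}{k^2}\,\frac{p^2}{k^2z^8}\,dz\lesssim D^2.$$

Each replicate therefore has bias $O(D\log^3k/k^2)$ and standard deviation $O(\sqrt D+D)$. It uses at most 23 points on average, so the budget is exceeded with probability at most 0.01. Chebyshev's inequality completes the proof. □

We now prepare the proof of Theorem 2. Baliga (2026) used a random homogeneous polynomial, a convex envelope and a Gaussian comparison experiment to bound estimators that see only draws. Lemma 4 adapts this scheme to quadratic functions of the field and to procedures that evaluate $q$. Related Gaussian arguments are used for sampling by Zou and Wang (2026).

**Lemma 2.** *Let $Z$ be standard normal in a Euclidean space. Suppose that $l$ linear functionals of $Z$ are observed, each chosen from earlier observations and independent randomness. Let $\Pi$ be the projection onto their span.*

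(a) *$|\Pi Z|^2$ is stochastically at most $\chi_l^2$. Given the observations and the independent randomness, $(I-\Pi)Z$ is standard normal on the orthogonal complement.*

(b) *For a fixed operator $A$, $\|\Pi AZ\|_4\lesssim\|A\|\sqrt l$.*

(c) *For a fixed $h$, the Kullback–Leibler divergence of the observations under $Z$ from those under $Z+h$ is $E|\Pi h|^2/2$, with the expectation taken under $Z$.*

**Proof:** Orthonormalize the functionals as they are chosen. Given the past, the coordinate along a new unit vector $e$ is $N(0,1)$ under $Z$ and $N(h\cdot e,1)$ under $Z+h$. Induction gives (a), and the chain rule gives (c). For (b), apply (a) to the two terms of $\Pi A\Pi Z+\Pi A(I-\Pi)Z$. □

Put $j=\lceil100k\rceil$ and $d=4j$. Let $\mathcal H_l$ be the space of symmetric $l$-tensors on $R^p$, with the Euclidean norm. Identify $f\in\mathcal H_l$ with the polynomial $f(u)=\langle f,u^{\otimes l}\rangle$ on the unit sphere. Multiplication of polynomials is the symmetrized tensor product, so $\|fg\|\le\|f\|\|g\|$.

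For orthogonal unit vectors $u,w$, put $f_w(\alpha)=f(u\cos\alpha+w\sin\alpha)$. Define the seminorm

$$N_u(f)=\sup_{w,\ 0<\alpha\le\pi}\max\left\{|f(u)|,\ \frac{|f_w(\alpha)-f(u)|}{\sqrt d\,\alpha},\ \frac{|f_w(\alpha)-f(u)-\alpha f_w'(0)|}{d\alpha^2}\right\}.$$

**Lemma 3.** *On $\mathcal H_d$ and $\mathcal H_{2d}$, we have $N_u(f)\lesssim\|f\|$ and $N_u(f)\le2d\sup|f|$. If $Y$ is a centered normal element with covariance at most $2I$, then $N_u(Y)\lesssim\sqrt p$ with probability at least $1-e^{-2p}$. The constants are absolute.*

**Proof:** The bound by $\sup|f|$ is Bernstein's inequality for trigonometric polynomials.

Let $\Phi(x)=(x/|x|)^{\otimes l}$, with $l=d$ or $2d$. Near the diagonal, $\langle\Phi(x),\Phi(x')\rangle=\exp\{-l\,\omega(x,x')\}$, where $\omega$ is smooth and vanishes to second order on the diagonal. Differentiating this kernel shows that, on the sphere, derivatives of $\Phi$ of order $r\le3$ in unit directions have norm $O(d^{r/2})$.

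The two quotients in $N_u(f)$ have the form $|\langle f,\Theta(\alpha,w)\rangle|$. By Taylor's formula with integral remainder, $\Theta$ is bounded and is $O(\sqrt d)$-Lipschitz in $\alpha$. This proves the first bound.

Write $u_\alpha=u\cos\alpha+w\sin\alpha$. The derivatives in $w$ of the two numerators are $\sin\alpha\,\Phi'(u_\alpha)$ and $\sin\alpha\,\Phi'(u_\alpha)-\alpha\Phi'(u)$. Their norms are $O(\sqrt d\,\alpha)$ and $O(d\alpha^2)$. Hence $\Theta$ is $O(1)$-Lipschitz in $w$. The Sudakov–Fernique inequality gives $EN_u(Y)\lesssim\sqrt p+\sqrt d\lesssim\sqrt p$. Gaussian concentration and the first bound give the tail estimate. □

Fix $0<\eta\le0.1$ with $(1+\eta)/(1-\eta)\le\kappa$. After a known change of scale, it is enough to construct posteriors with Hessians between $(1-\eta)I$ and $(1+\eta)I$. Let $c_0\le1/20$ be a small constant, chosen below, and put

$$\sigma=c_0\sqrt p/d\asymp\sqrt D.$$

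Call a function on $R^4$ *admissible* if it has the form

$$\phi(g)=a+s\cdot g+\tau g_1^2/2,\qquad|a|\le c_0p,\quad|s|\le2\sigma,\quad0\le\tau\le c_0/d.$$

Let $C_\phi=Ee^{\phi(g)}$ for $g\sim N(0,I_4)$. Fix a smooth $\chi$ with values in $[0,1]$, equal to zero on $[0,0.05]$ and to one on $[0.1,\infty)$. For $T=(T_1,\dots,T_4)\in\mathcal H_d^2\times\mathcal H_{2d}^2$, put

$$H_T(x)=\chi(|x|/\sqrt p)\,\phi\{T(x/|x|)\}.$$

Let $u_1,\dots,u_m$ be the directions of the draws, and define

$$\varrho=\sum_{i\ne i'}|u_i\cdot u_{i'}|^j,\qquad\mu=\sum_iu_i^{\otimes d},\qquad\nu=\sum_iu_i^{\otimes2d}.$$

When $\varrho\le m^{-4}$,

$$\text{the Gram matrix of }u_1^{\otimes l},\dots,u_m^{\otimes l}\text{ has norm at most }2\text{ for every }l\ge j. \tag{18}$$

In that case $0\le\nu\le\mu\le2$ on the sphere, and the operator $\Gamma=\sum_iu_i^{\otimes d}(u_i^{\otimes d})^T$ has norm at most 2. Thus $\Sigma=(I-\tau\Gamma)^{-1}$ satisfies $I\preceq\Sigma\preceq(1+4\tau)I$.

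The *comparison experiment* for $\phi$ is as follows. The draws have law $\gamma^{\otimes m}$ conditioned on $\varrho\le m^{-4}$. With independent standard normal tensors $Z_1,\dots,Z_4$, set

$$T=\Big(\frac{s_1\mu}{1-\tau}+\Sigma^{1/2}Z_1,\ \ s_2\mu+Z_2,\ \ s_3\nu+Z_3,\ \ s_4\nu+Z_4\Big). \tag{19}$$

An evaluation at $x$ returns $\gamma(x)e^{H_T(x)}$. The law of the draws does not depend on $\phi$.

**Lemma 4.** *Suppose that a sequential procedure has error at most $\varepsilon$ with probability at least 0.9 for all posteriors in the rescaled class. In the comparison experiment for an admissible $\phi$, its output is within $\varepsilon+3m^{-2}$ of $\log C_\phi$ with probability at least $0.9-o(1)$ as $p\to\infty$. This remains true, uniformly, if the returned values and $C_\phi$ are multiplied by a common constant.*

**Proof:** *Step 1: a posterior in the class.* Call $u$ *good* if $\max_iN_u(T_i)\le K_1\sqrt p$, where $K_1$ is a large absolute constant. At a good $u$, we have $|\nabla\phi\{T(u)\}|\lesssim c_0\sqrt p/d$. Hence $\psi=\phi\circ T$ has value and spherical gradient $O(c_0p)$ there. Along a great circle, its first-order Taylor remainder is at most a constant times

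$$(c_0\sqrt p/d)\,d\sqrt p\,\alpha^2+\tau\,dp\,\alpha^2\lesssim c_0p\,\alpha^2.$$

Thus $|\psi(u')-\ell(u')|\lesssim c_0p|u'-u|^2$ on the sphere, where $\ell$ is an affine function with intercept and gradient of size $O(c_0p)$.

The function $\chi(|y|/\sqrt p)\,\ell(y/|y|)$ has Hessian $O(c_0)$ everywhere. For $x$ on the closed ray through $u$, we have $|y/|y|-u|\le2|y-x|/|y|$. Therefore, if $c_0$ is small enough in terms of $\eta$, every such $x$ satisfies

$$|H_T(y)-H_T(x)-\nabla H_T(x)\cdot(y-x)|\le\tfrac\eta2|y-x|^2\quad\text{for all }y. \tag{20}$$

Suppose that a good direction exists. Following Azagra, Le Gruyer and Mudarra (2018), let

$$U(y)=\inf_x\big\{H_T(x)+\nabla H_T(x)\cdot(y-x)+\tfrac\eta2|y-x|^2\big\}+\tfrac\eta2|y|^2,$$

where $x$ ranges over the good rays. Let $U^*$ be the convex envelope of $U$, and put $\tilde H=U^*-\eta|y|^2/2$.

By (20), $U$ lies above $H_T+\eta|y|^2/2$. This function lies above its tangent plane at any $x$ on a good ray, and all three agree at $x$. Hence $\tilde H=H_T$ on the good rays.

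The function $U-\eta|y|^2$ is concave. So is $U^*-\eta|y|^2$, because $U^*$ is an infimum of averages of translates of $U$. Thus $q_T=\gamma e^{\tilde H}$ belongs to the rescaled class. Taking $x=0$ also shows that $|H_T(y)|$ and $|\tilde H(y)|$ are at most $\eta|y|^2/2$.

*Step 2: the modification is negligible.* Let $T$ be standard normal. Let $B$ be the set of $x$ for which $|x|<0.1\sqrt p$ or $x/|x|$ is not good. By Lemma 3 and a chi-square tail bound, $E\gamma(B)\le2e^{-p}$. Hence $\gamma(B)\le e^{-p/2}$ with probability $1-o(1)$. On that event,

$$\int_Bq_T\le e^{-p/4}(1-2\eta)^{-p/4}\le e^{-p/6},\qquad\sup|\psi|\le\eta p/2.$$

Put $f=e^\phi/C_\phi$. Since $C_\phi\ge e^{-c_0p}$, the $L^1$ distance between $q_T/C_\phi$ and $\gamma(x)f\{T(x/|x|)\}$ is at most $e^{-p/10}\le m^{-2}$.

*Step 3: the law of $T$ given the draws.* Let $I_T=\int f\{T(x/|x|)\}\gamma(x)dx$. Let $\mathbb P_0$ be the law under which $T$ is standard normal and the draws are independent with density $\gamma(x)f\{T(x/|x|)\}/I_T$.

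We can write $f(g)=E\exp(A\cdot g-|A|^2/2)$, where $A=(A_1,s_2,s_3,s_4)$ and $A_1\sim N(s_1/(1-\tau),\tau/(1-\tau))$. For large $p$ and $0\le b\le1$, we have $Ee^{b|A|^2}\le e^{bp/16}$. Take an independent copy of $A$ for each direction, integrate over $T$, and bound each cross product by the mean of the two squares. This gives

$$E_T\prod_if\{T(u_i)\}\le\exp\Big(\frac p{16}\sum_{i<i'}|u_i\cdot u_{i'}|^d\Big), \tag{21}$$

for any set of directions for which the sum is at most one.

Let $\rho$ be the inner product of two independent uniform directions. Its even moments are at most those of $N(0,1/p)$. Hence $E\rho^{2j}\le(2j/p)^j\le m^{-25}$, and the Cauchy–Schwarz inequality gives $E(|\rho|^je^{p\rho^2/16})\le m^{-12}$. We have $EI_T=1$, and (21) for two directions yields

$$\mathrm{var}(I_T)\le pm^{-12},\qquad E_{\mathbb P_0}(\varrho;\ I_T\ge1/2)\le4m^{-10}.$$

Thus $|I_T-1|\le m^{-2}$ and $\varrho\le m^{-4}$ with $\mathbb P_0$-probability $1-o(1)$.

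Let $\mathbb P_1$ have the draws of the comparison experiment and, given them, the standard normal law of $T$ tilted by $\prod_if\{T(u_i)\}$. On the event just described, (21) gives $d\mathbb P_0/d\mathbb P_1\le e^{p\varrho}/I_T^m=1+o(1)$. The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is therefore $o(1)$.

Under $\mathbb P_1$, the conditional law of $T$ is (19), except that $T_1$ has mean $s_1\Sigma\mu$. Since $\|\Gamma\mu-\mu\|\le\varrho$, the two means differ by $O(\sigma\varrho)=o(1)$. So $\mathbb P_0$ is also within $o(1)$ of the comparison experiment.

*Step 4: the evaluations.* Give the origin an arbitrary direction. The run of the procedure on $\gamma e^{H_T}$ agrees with its run on $q_T$ until it queries a direction that is not good. By Steps 2 and 3, $|\log\int q_T-\log C_\phi|\le3m^{-2}$ with probability $1-o(1)$.

Apply the assumed guarantee separately to each $q_T$, and then use Steps 2 and 3 to change the law. In the comparison experiment, with probability at least $0.9-o(1)$, the run either has the stated accuracy or queries a direction that is not good.

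It remains to exclude the second case. The run depends on at most $4M\le4p$ linear functionals of $Z=(Z_1,\dots,Z_4)$. Split (19) into its mean and the parts due to $\Pi Z$ and $(I-\Pi)Z$. We bound $N_u$ of each part by Lemmas 2 and 3:

- The mean contributes $O(d\sigma)=O(\sqrt p)$ at every $u$.
- The second part contributes $O(|\Pi Z|)$, which is $O(\sqrt p)$ with probability $1-o(1)$.
- Given the observations, the third part contributes $O(\sqrt p)$ at all queried directions, except with probability $4Me^{-2p}$.

These constants are absolute, so $K_1$ can be chosen before $c_0$ to exceed their sum. □

For a finite set $Q$ of directions and $f\in\mathcal H_l$, let $\|f\|_Q$ be the least norm of an element of $\mathcal H_l$ that agrees with $f$ on $Q$. This equals the norm of the projection of $f$ onto the span of $\{u^{\otimes l}:u\in Q\}$, and $\|fg\|_Q\le\|f\|_Q\|g\|_Q$. The next lemma holds however closely the points of $Q$ are clustered. Part (a) is a form of an inequality of Vybíral (2020).

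**Lemma 5.** *Suppose that $\varrho\le m^{-4}$ and $|Q|\le M\le p$. Then:*

(a) *The constant function $1\in\mathcal H_d$ has $\|1\|_Q^2\le M$.*

(b) *$\|\mu f\|_Q\le4\|f\|_Q$ for every $f\in\mathcal H_d$.*

(c) *$\|\mu^2-\nu\|_Q\le1/p$.*

**Proof:** Let $\{e_i\}$ be an orthonormal basis for the span of $\{u^{\otimes d/2}:u\in Q\}$. The polynomial $\sum e_i^2$ equals one on $Q$, and its norm is at most $\|\sum e_i\otimes e_i\|\le\sqrt M$. This proves (a).

Next we discard the draws that $Q$ barely sees. Put $y_i=\|u_i^{\otimes j}\|_Q\le1$. By (18), $\sum y_i^2\le2M\le2p$. The set $S=\{i:y_i^2\ge p^{-4}\}$ therefore has at most $2p^5$ elements. Let $\mu_S$ and $\nu_S$ be the sums restricted to $S$. Submultiplicativity gives $\|u_i^{\otimes d}\|_Q\le y_i^4$ and $\|u_i^{\otimes2d}\|_Q\le y_i^4$. Hence

$$\|\mu\|_Q,\ \|\mu_S\|_Q\le2p,\qquad\|\mu-\mu_S\|_Q,\ \|\nu-\nu_S\|_Q\le2p^{-3}. \tag{22}$$

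For $f,g\in\mathcal H_d$, averaging over permutations of the $2d$ indices gives the standard identity

$$\|gf\|^2=\sum_{l=0}^dw_l\|g\otimes_lf\|^2,\qquad w_l=\binom dl^2\Big/\binom{2d}d,$$

where $\otimes_l$ contracts $l$ pairs of indices. The weights are hypergeometric. Their mass outside $[j,3j]$ is at most $2e^{-d/8}\le2p^{-50}$ (Hoeffding 1963).

Contraction with $\mu_S$ is multiplication by the matrix $\sum_{i\in S}u_i^{\otimes(d-l)}(u_i^{\otimes l})^T$. Its operator norm is at most 2 for $j\le l\le3j$ by (18), and at most $|S|$ for every $l$. Thus $\|\mu_Sf\|\le3\|f\|$. Apply this to the element of least norm that agrees with $f$ on $Q$, and use (22). This proves (b).

For $i\ne i'$, the product of the polynomials $u_i^{\otimes d}$ and $u_{i'}^{\otimes d}$ has squared norm

$$\sum_lw_l(u_i\cdot u_{i'})^{2l}\le2p^{-50}+\varrho^2\le4p^{-50}.$$

Hence $\|\mu_S^2-\nu_S\|\le2|S|^2p^{-25}\le8p^{-15}$. By (22), $\|\mu^2-\mu_S^2\|_Q\le8p^{-2}$, and (c) follows. □

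**Proof for Theorem 2:** Consider a procedure with error at most $\varepsilon$ with probability at least 0.9. Put $M_*=M$ if its design is simultaneous, and $M_*=M^2$ if it is sequential. For a small $c_1\le c_0$, define

$$\tau=c_1\min\Big(\frac1d,\frac1{\sqrt M},\frac\sigma{\sqrt{M_*}}\Big),\qquad a=\frac12\log(1-\tau)-\frac{c_1\sigma}{\sqrt M},$$

$$\alpha=\sigma\sqrt{1-\tau},\qquad\zeta=\frac\sigma{\sqrt{1-\tau}},\qquad\beta=\Big(\sigma^2-\frac{\tau\zeta^2}2\Big)^{1/2}.$$

Note that $|a|\le2c_1\sigma/\sqrt M$. We compare the admissible functions

$$\phi_0=\sigma(g_1+g_2+g_3+g_4),\qquad\phi_1=a+\alpha g_1+\frac\tau2g_1^2+\sigma g_2+\beta g_3+\sigma g_4.$$

Direct integration gives

$$\log C_{\phi_0}-\log C_{\phi_1}=\frac{\tau\zeta^2}4+\frac{c_1\sigma}{\sqrt M}. \tag{23}$$

Fix the draws, and build both comparison experiments from the same $Z_1,\dots,Z_4$. Let $\psi_0$ and $\psi_1$ be the resulting functions $\phi\circ T$. Put $Y=\Sigma^{1/2}Z_1$, with $\Sigma$ from the second experiment. Since $\alpha/(1-\tau)=\zeta$ and $\alpha\zeta=\sigma^2$, substitution in (19) gives

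$$\psi_0=2\sigma^2(\mu+\nu)+\sigma(Z_1+Z_2+Z_3+Z_4),\qquad\psi_1=\psi_0+h+h',$$

where

$$h=a+(\alpha\Sigma^{1/2}-\sigma I)Z_1\in\mathcal H_d,$$

$$h'=\frac{\tau\zeta^2}2(\mu^2-\nu)+\tau\zeta\,\mu Y+\frac\tau2Y^2+(\beta-\sigma)Z_3\in\mathcal H_{2d}.$$

Given $Z_1$ and $Z_3$, the second experiment is therefore the first with $(Z_2,Z_4)$ shifted by $(h,h')/\sigma$. Let $Q$ be the set of queried directions. By Lemma 2(c) and the data processing inequality, the divergence between the two outputs is at most

$$\frac1{2\sigma^2}E\big(\|h\|_Q^2+\|h'\|_Q^2\big), \tag{24}$$

where the expectation is taken in the first experiment.

In that experiment, the run observes $Z_1$ as in Lemma 2, with the other tensors serving as independent randomness. The same is true of $Z_3$. Both $\|\alpha\Sigma^{1/2}-\sigma I\|$ and $|\beta-\sigma|$ are $O(\tau\sigma)$. By Lemmas 2(b) and 5(b), each of the three terms that are linear in $Z_1$ or $Z_3$ has expected squared $Q$-norm $O(\tau^2\sigma^2M)$.

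For the quadratic term, Lemma 2(b) gives $E\|Y^2\|_Q^2\le E\|Y\|_Q^4\lesssim M^2$. For a simultaneous design this improves, because $Q$ is independent of $Y$. Each of the at most $M$ orthonormal coordinates of the projection of $Y^2$ is a quadratic form in $Y$, with variance at most $2\|\Sigma\|^2$. The mean of $Y^2$ agrees on $Q$ with the tensor $\Pi\Sigma\Pi$, where $\Pi$ projects onto the span of $\{u^{\otimes d}:u\in Q\}$. This tensor has squared norm at most $\|\Sigma\|^2M$. Thus $E\|Y^2\|_Q^2\lesssim M_*$ for both kinds of design.

Lemma 5(a) and (c) bound the two remaining terms. Altogether, (24) is at most a constant times

$$\frac{a^2M}{\sigma^2}+\tau^2M+\frac{\tau^2\sigma^2}{p^2}+\frac{\tau^2M_*}{\sigma^2}\lesssim c_1^2.$$

For small $c_1$, Pinsker's inequality bounds the total variation distance between the outputs by $1/2$. By Lemma 4, the intervals of radius $\varepsilon+3m^{-2}$ around $\log C_{\phi_0}$ and $\log C_{\phi_1}$ must then intersect. The term $m^{-2}$ is negligible, so (23) gives

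$$\varepsilon\gtrsim\sigma/\sqrt M+\tau\sigma^2.$$

For sequential designs this is (9). For simultaneous designs with $\sigma\ge1$ it is (8). If $\sigma<1$, the first term alone gives (8).

It remains to prove that $R(m,1)\gtrsim\sigma^2$. By (8) we may assume $\sigma\ge150$. Consider the four admissible functions $0$, $\sigma^2$, $\sigma g_1$ and $\sigma g_3$. The draws and the chosen point $x$ have the same law in the four comparison experiments. Write $\chi$, $\mu$ and $\nu$ for their values at $x$. By (19), the four values of $\Delta_\phi=H_T(x)-\log C_\phi$ are

$$0,\qquad(\chi-1)\sigma^2,\qquad(\chi\mu-\tfrac12)\sigma^2+\chi\sigma\xi_1,\qquad(\chi\nu-\tfrac12)\sigma^2+\chi\sigma\xi_3,$$

where $\xi_1$ and $\xi_3$ are standard normal.

Multiply the returned value by $e^b$, with $b$ uniform on $[-B,B]$. The procedure then observes $y=b+\log C_\phi+\Delta_\phi$, and its target is $y-\Delta_\phi$. Let $B\to\infty$ with $p$ fixed. At a vanishing cost in total variation, we may take $y$ to be uniform on $[-B,B]$ and independent of all other variables. The output is then the same in all four experiments.

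By Lemma 4, with probability at least $0.6-o(1)$ this output is accurate in all four, so that every $|\Delta_\phi|$ is at most $2\varepsilon+6m^{-2}$. With positive probability we also have $|\xi_1|,|\xi_3|\le3\le\sigma/50$. If $2\varepsilon+6m^{-2}\le\sigma^2/50$, these facts imply

$$\chi\ge0.98,\qquad\chi\mu\le0.54,\qquad\chi\nu\ge0.46.$$

But $\nu\le\mu^2$, so $\chi\nu\le0.54^2/0.98<0.3$. This contradiction shows that $\varepsilon\gtrsim\sigma^2\asymp D$. □

**Proof for Theorem 3:** For (a), use Theorem 1(a) when $M=1$, Theorem 1(b) when $2\le M\le k^2$, and Theorem 1(c) otherwise. If $M\le k^4/\log^6k$, the last term in Theorem 1(c) is at most $D/\sqrt M$. These bounds match Theorem 2. If $M\le\max(\sqrt p,D)$, then $M/\sqrt D\le k+\sqrt M$, so (8) and (9) have the same order.

For (b), the right side of (10) equals

$$k^*=\max\{\sqrt{p/M},\ \min(p^{1/3},\sqrt p/M^{1/4})\}.$$

It lies between $p^{1/4}$ and $p^{1/2}$, so fixed multiples of $k^*$ satisfy C2 for large $p$. Let $K\ge1$ be a constant. At $k=k^*/K$, the bound (8) is $\gtrsim K$. At $k=Kk^*$, the applicable bound of Theorem 1 is $\lesssim1/K$. To control the last term in Theorem 1(c), we use $(k^*)^4\ge p\log^3p$, which holds for large $p$ because $M\le p/\log^3p$. Since $R$ is nonincreasing in $m$, a large enough $K$ proves (10). For $M\le\sqrt p$, the same argument applies with (9). □

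## References

Agmon S. and Nirenberg L. 1967. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. Communications on Pure and Applied Mathematics 20: 207–229.

Azagra D., Le Gruyer E., and Mudarra C. 2018. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. Journal of Functional Analysis 274: 3003–3032.

Baliga K. 2026. Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.

Besag J.E. 1989. A candidate's formula: A curious result in Bayesian prediction. Biometrika 76: 183.

Block A. and Shetty A. 2026. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535.

Caffarelli L.A. 2000. Monotonicity properties of optimal transportation and the FKG and related inequalities. Communications in Mathematical Physics 214: 547–563.

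Chatterjee S. and Diaconis P. 2018. The sample size required in importance sampling. The Annals of Applied Probability 28: 1099–1135.

Chib S. 1995. Marginal likelihood from the Gibbs output. Journal of the American Statistical Association 90: 1313–1321.

Eldan R. 2011. A polynomial number of random points does not determine the volume of a convex body. Discrete and Computational Geometry 46: 29–47.

Föllmer H. 1985. An entropy approach to the time reversal of diffusion processes. Lecture Notes in Control and Information Sciences 69: 156–163.

Ge R., Lee H., and Lu J. 2020. Estimating normalizing constants for log-concave distributions: Algorithms and lower bounds. Proceedings of the 52nd ACM Symposium on Theory of Computing. arXiv:1911.03043.

Gelman A. and Meng X.L. 1998. Simulating normalizing constants: From importance sampling to bridge sampling to path sampling. Statistical Science 13: 163–185.

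Goldfeld Z., Greenewald K., Niles-Weed J., and Polyanskiy Y. 2020. Convergence of smoothed empirical measures with applications to entropy estimation. IEEE Transactions on Information Theory 66: 4368–4391.

Grosse R.B., Ghahramani Z., and Adams R.P. 2015. Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543.

Hoeffding W. 1963. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58: 13–30.

Hsiao C.K., Huang S.Y., and Chang C.W. 2004. Bayesian marginal inference via candidate's formula. Statistics and Computing 14: 59–66.

Hummer G. 2001. Fast-growth thermodynamic integration: Error and efficiency analysis. Journal of Chemical Physics 114: 7330–7337.

Klartag B. and Putterman E. 2023. Spectral monotonicity under Gaussian convolution. Annales de la Faculté des Sciences de Toulouse 32. arXiv:2107.09496.

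Lehec J. 2013. Representation formula for the entropy and functional inequalities. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 49: 885–899.

Meng X.L. and Wong W.H. 1996. Simulating ratios of normalizing constants via a simple identity: A theoretical exploration. Statistica Sinica 6: 831–860.

Micaletto G. 2026. Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.

Vybíral J. 2020. A variant of Schur's product theorem and its applications. Advances in Mathematics 368: 107140.

Zou Z. and Wang M. 2026. The serial sampling exponent under functional inequalities. arXiv:2612.37448.
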